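\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,tikz,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CD}{\mathcal{CD}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title{Edge Walks without Parallel Edges:\\ a Superlinear Lower Bound in Dimension Five}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fixed dimension, the graph diameter of a polytope is at most linear in the number $m$ of its facets. Borgwardt, De Loera and Finhold placed this diameter in a hierarchy whose top layer consists of edge walks that may not repeat a direction, or may not reverse one. We show that the linear bound fails once both restrictions are imposed. In every dimension $n\geq5$ we construct simple polytopes with two vertices between which every edge walk without two parallel edges has $\Omega(m^{3/2})$ steps. The walks need not be monotone. Such walks always exist, and we bound the length of a shortest one by $O(m)$ in dimension at most three, by $O(m^{3/2})$ in dimension four, and by $O(m^{7/4})$ in dimension five.
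\end{abstract}

\section{Introduction}

The Simplex method moves along the edges of a polytope, so it needs at least as many steps as the \emph{graph distance} from its first vertex to its last. Consider $n$-dimensional polytopes with $m$ facets. Santos \cite{santos} showed that this distance can exceed the Hirsch bound $m-n$, and superpolynomial graph diameters have recently been announced \cite{openai}. In fixed dimension the situation is much tamer: Larman \cite{larman} proved the bound $2^{n-3}m$ for $n\geq 3$, which is linear in $m$ (see also Barnette \cite{barnette}).

Building on the circuit diameter of \cite{bfh}, Borgwardt, De Loera and Finhold \cite{bdf} arranged the graph distance in a hierarchy of distances. Each of them is the length of a shortest walk with a prescribed set of properties. We need three of these. Let $v^{(1)}=y^{(0)},\dots,y^{(r)}=v^{(2)}$ be a walk between two vertices of a polytope.
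\begin{enumerate}
\item[\textbf{(e)}] It is an \emph{edge walk} if any two consecutive points are adjacent vertices.
\item[\textbf{(r)}] It is \emph{non-repetitive} if no two of its steps have the same direction.
\item[\textbf{(b)}] It is \emph{non-backwards} if no two of its steps have opposite directions.
\end{enumerate}
As in \cite{bdf}, we record the properties as subscripts. The letters $f$ and $m$ stand for feasible and maximal steps, and are automatic for edge walks. Thus $\CD_{efm}$ is the graph distance, and
\[
\CD_{efm}\;\leq\;\CD_{efmb},\ \CD_{efmr}\;\leq\;\CD_{efmbr}.
\]
The last quantity is the length of a shortest edge walk \emph{no two of whose edges are parallel}.

It is shown in \cite{bdf} that each of the two restrictions can make a shortest edge walk longer. The examples are a three-dimensional polytope on which \textbf{(r)} costs one step, and polygons on which \textbf{(b)} forces $m-3$ steps. We ask how far such separations can be pushed. The distances below $\CD_{efm}$ inherit Larman's bound, and the circuit distance $\CD_{fm}$ is even polynomial in all dimensions \cite{natura}. Does a linear bound hold in fixed dimension for the top of the hierarchy as well? Larman's proof gives no answer. It concatenates short walks on different facets, and these walks may have directions in common.

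The closest earlier work concerns \emph{shadow walks}, which follow the optimum of an objective that moves along a line segment \cite{gs}. A shadow walk never uses two parallel edges. It can have $\Omega(m^{\lfloor n/2\rfloor})$ steps in fixed dimension \cite{az}. Black \cite{black} showed that all shadow walks between two given vertices can be long at the same time, and Black and Xue \cite{bx} proved this for all coherent monotone paths of a given objective. These results do not bound $\CD_{efmbr}$ from below, because a walk may leave the shadow and take a shortcut through a facet. Indeed, Theorem~\ref{thm:upper} shows that shortcuts always lower the exponent $\lfloor n/2\rfloor$ for $n\geq4$. To our knowledge, no superlinear lower bound in fixed dimension was known for any distance in the hierarchy.

\subsection*{Our Contributions}

We answer the above question in the negative.

\begin{theorem}\label{thm:lower}
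There is an absolute constant $c>0$ with the following property. For every $n\geq5$ and every sufficiently large $m$, there is a simple rational $n$-dimensional polytope with $m$ facets and two vertices $v^{(1)},v^{(2)}$ such that
\[
\CD_{efmbr}\big(v^{(1)},v^{(2)}\big)\;\geq\;c\,m^{3/2}.
\]
\end{theorem}

Together with Larman's bound, this gives a polynomial gap inside the top layer of the hierarchy.

\begin{corollary}
In every fixed dimension $n\geq5$, the ratio $\CD_{efmbr}/\CD_{efm}$ can be $\Omega(\sqrt m)$.
\end{corollary}

The gap comes from the geometry of the polytope and is invisible in its graph. A small generic perturbation of the facets of a simple polytope preserves the graph and leaves no two edges parallel, so afterwards the two distances agree.

Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}. The proof uses both \textbf{(r)} and \textbf{(b)}, and we make no claim about $\CD_{efmr}$ or $\CD_{efmb}$ alone. In Section~\ref{sec:upper} we show how much room is left.

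\begin{theorem}\label{thm:upper}
Any two vertices of a polytope are joined by an edge walk without two parallel edges. For $n$-dimensional polytopes with $m$ facets and fixed $n\geq2$ we have $\CD_{efmbr}=O(m^{\alpha_n})$, where
\[
\alpha_2=\alpha_3=1,\qquad \alpha_n=1+\Big(1-\frac1{\lfloor n/2\rfloor}\Big)\alpha_{n-1}\quad(n\geq4).
\]
In particular, $\alpha_4=3/2$ and $\alpha_5=7/4$.
\end{theorem}

So the linear bound first fails in dimension four or five, and in dimension five the true exponent lies between $3/2$ and $7/4$.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We construct the normal fan of the polytope. Let $V\subset\R^n$ be a finite spanning set with \emph{heights} $h\colon V\to\R$, and let
\[
P(V,h)=\{\,z\in\R^n: p^\intercal z\leq h(p)\text{ for all }p\in V\,\}.
\]
Until the last step of the construction, $V$ lies in an open halfspace. The vectors of $V$ that are tight at a vertex span its normal cone. We call these cones \emph{cells} and their facets \emph{walls}. The edges of a full-dimensional polytope correspond to its walls, and each edge is orthogonal to its wall. So we have the following.

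\medskip
\noindent\textbf{(*)}\quad An edge walk has no two parallel edges if and only if no two of the walls it crosses lie in the same hyperplane.
\medskip

We usually write a vector $(p,1)$ as the \emph{point} $p$ and a vector $(y,0)$ as the \emph{direction} $y$. Cones then appear as polyhedra of one dimension less, and linear functions appear as affine functions. The value of an affine function at a direction is the value of its linear part. To exhibit a cell, it suffices to give an affine function that is at most $h$ on $V$. The vectors at which equality holds span a cell, provided that they span the space. We also use the standard description of regular refinements.

\begin{lemma}[{\cite[Section 2.3]{drs}}]\label{lem:refine}
Let $h$ and $h'$ be heights on $V$. For all small $\varepsilon>0$, the cells for $h+\varepsilon h'$ are obtained by replacing each cell $C$ for $h$ with the cells of $(V_C,h')$. Here $V_C$ is the set of vectors that are tight at the vertex belonging to $C$.
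\end{lemma}

The plan is as follows. Fix an integer $k\geq2$. We build a \emph{block} that takes about $k^2$ steps to traverse. It has $2k^2$ \emph{shared} vectors and only $O(k)$ \emph{private} ones. We line up $k$ copies of it that all use the same shared vectors, so that $O(k^2)$ vectors suffice in total. The shared vectors create short connections between distant copies, as they must by Larman's bound. But to leave a block early, a walk has to cross one of $O(k)$ hyperplanes. In front of each block we put a thin tube in which the walk is forced to use up all of these hyperplanes. The first tube is guarded by a trap around the target vertex.

The block is modeled on the deformed product of two polygons \cite{az}. Assembling one fan from many copies of a hard one is also the scheme of \cite{bx}, where each copy has its own facets.

We begin in $\R^3$, with coordinates $(x_1,x_2,s)$. Put $S=4k+1$.

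\begin{lemma}[Corridor]\label{lem:corridor}
There are points and directions in $\R^3$ with heights, a family $\X$ of cells, $O(k)$ planes called \emph{barriers}, an affine function $\sigma$ and a line $\ell$ with the following properties.
\begin{enumerate}
\item[(i)] There are $2k^2$ shared points, which satisfy $\sigma=0$ and $0<s<S$. There are $O(k)$ private points and directions, which satisfy $\sigma>0$. All points have $0\leq s\leq S$, and all directions have $s=0$.
\item[(ii)] The convex hull has facets $G^-$ and $G^+$ in the planes $s=0$ and $s=S$. Each is spanned by four private vectors and is a union of walls of cells in $\X$. Every other wall of a cell in $\X$ lies in a barrier or is a \emph{passage} between two cells of $\X$.
\item[(iii)] Any route from $G^-$ to $G^+$ through cells of $\X$ and passages crosses at least $k(k-1)$ passages.
\item[(iv)] The line $\ell$ meets, in this order, the relative interior of $G^-$, the relative interior of $G^+$, and the plane $\sigma=0$ in a point $o^*$. The closed segment of $\ell$ from $G^-$ to $o^*$ meets no barrier. No two barriers meet $\ell$ in the same point, finite or infinite.
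\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Vectors.} Let $e_1=(1,0,0)$ and $e_2=(0,1,0)$. The directions are
\[
d_l=\big(1-\tfrac lk\big)e_1+\tfrac lk\, e_2,\qquad l=0,\dots,k.
\]
For an integer $i$, put $a_i=(1,-1,i)$ if $i\equiv1,2\pmod 4$ and $a_i=(-1,1,i)$ otherwise. The private points are $a_0,\dots,a_S$, together with $a^-=(1,-1,0)$ and $a^+=(-1,1,S)$.

For odd $i$, let $j\in\{1,2\}$ be the index with $x_j(a_i)=1$, and let $j'$ be the other index. Let $\delta>0$ be small in terms of $k$. For each odd $i$ with $1\leq i\leq S-2$ we take the shared points
\[
y_s=a_i+(0,0,s-i)+\delta(S+1-s)(e_j-2e_{j'}),\qquad s=i+\tfrac1{k+1},\dots,i+\tfrac k{k+1}.
\]
Then (i) holds with $\sigma=x_1+x_2+\delta(S+1-s)$.

\emph{Cells.} Let $\pi(s)$ be the piecewise linear function that interpolates $s^2$ at the integers. Give all directions height $0$, and put
\[
h(a_i)=i^2,\quad h(a^-)=2,\quad h(a^+)=S^2+2,\quad h(y_s)=\pi(s)-\delta(s-i)(i+1-s).
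\]
Order the points $a_0,\dots,a_S$ and $y_s$ by their coordinate $s$, and call this sequence the \emph{spine}. Along the spine the heights are strictly convex in $s$. For consecutive spine points $p,p'$, the affine function of $s$ that interpolates their heights therefore exhibits the cell $[p,p']+\cone(e_1,e_2)$.

For odd $i$ with $-1\leq i\leq S$, we claim that the \emph{bypass}
\[
B_i=\big(\conv(a_{i-1},a_i,a_{i+1},a_{i+2})+\R_+e_{j'}\big)\cap\{0\leq s\leq S\}
\]
is a cell, exhibited by $g_i=(2i+1)s-i(i+1)+1-x_j$. We compare $g_i$ with $h$ at all vectors.
\begin{itemize}
\item At a direction we have $g_i\leq0$, with equality only at $e_{j'}$.
\item At $a_r$ we have $h-g_i=(r-i)(r-i-1)-1+x_j(a_r)$. This is zero for $i-1\leq r\leq i+2$ and positive otherwise.
\item At $a^-$ we have $g_{-1}=2$ and $g_i\leq0$ for all other $i$. At $a^+$ we have $g_S=S^2+2$ and $g_i\leq S^2$ for all other $i$. Note that $a^-$ and $a^+$ are the new vertices of the two truncated bypasses $B_{-1}$ and $B_S$.
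\item At $y_s$ with $i<s<i+1$ we have $h-g_i=\delta(S+1-s)-\delta(s-i)(i+1-s)>0$.
\item Any other $y_s$ has $s\notin[i-1,i+2]$, so $\pi(s)-(2i+1)s+i(i+1)>2$. Hence $h-g_i>0$ for small $\delta$.
\end{itemize}
This proves the claim.

Now apply Lemma~\ref{lem:refine} with $h'(d_l)=l(l-k)$ and $h'=0$ elsewhere. The bypasses remain cells. Each spine cell splits into the $k$ cells $[p,p']+\cone(d_{l-1},d_l)$, which we assign to \emph{row} $l$. Let $\X$ consist of these cells and the bypasses.

\emph{Walls.} The spine cells over $[a_{2r},a_{2r+1}]$ form \emph{ramp} $r$, for $r=0,\dots,2k$. The spine cells between two consecutive ramps form a \emph{toll}. The passages are the walls between two spine cells, and the walls $[a_{2r},a_{2r+1}]+\R_+e_1$ and $[a_{2r},a_{2r+1}]+\R_+e_2$, each of which joins a ramp to a bypass. Figure~\ref{fig:corridor} shows the resulting adjacencies.

\begin{figure}[H]
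\centering
\begin{tikzpicture}[scale=0.42]
\foreach \x in {0,6,12,18}{\fill[gray!35] (\x,0) rectangle (\x+1,4);}
\draw (0,0) grid (19,4);
\draw[very thick,red] (0.5,4) .. controls (1.5,5.6) and (5.5,5.6) .. (6.5,4);
\draw[very thick,red] (6.5,0) .. controls (7.5,-1.6) and (11.5,-1.6) .. (12.5,0);
\draw[very thick,red] (12.5,4) .. controls (13.5,5.6) and (17.5,5.6) .. (18.5,4);
\node at (3.5,5.9) {$B_1$}; \node at (9.5,-1.9) {$B_3$}; \node at (15.5,5.9) {$B_5$};
\node[left] at (0,0.5) {row $1$}; \node[left] at (0,3.5) {row $k$};
\end{tikzpicture}
\caption{Adjacencies in part of the corridor for $k=4$: ramps (gray), tolls (white) and bypasses (red).}\label{fig:corridor}
\end{figure}

The walls in the plane $s=0$ belong to ramp $0$ and to $B_{-1}$, and they cover $G^-=[a_0,a^-]+\cone(e_1,e_2)$. Likewise, walls of ramp $2k$ and of $B_S$ cover $G^+=[a_S,a^+]+\cone(e_1,e_2)$.

The remaining walls of the bypasses lie in the planes $x_1+x_2=0$, $x_1=\pm1$ and $x_2=\pm1$. The remaining walls of the tolls are $[p,p']+\R_+e_1$ and $[p,p']+\R_+e_2$. The shared points lie on two lines, and only $4k$ spine segments have just one shared endpoint. So these walls lie in $O(k)$ planes, each of which tends to $x_1=\pm1$ or $x_2=\pm1$ as $\delta\to0$. We take all the planes of this paragraph as barriers. This gives (ii).

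\emph{Length.} Assign each bypass to row $1$ or row $k$, according as it contains $e_1$ or $e_2$. Crossing a passage changes the row by at most one. A route from $G^-$ to $G^+$ reaches the ramps $0,\dots,2k$ in this order. Consider the part between its first visits to ramps $r$ and $r+2$. Either it traverses a toll, which takes at least $k$ passages, or it visits two consecutive bypasses, which lie in rows $1$ and $k$. In both cases it crosses at least $k-1$ passages. Summing over $r=0,2,\dots,2k-2$ gives (iii).

\emph{The line.} Let $\ell$ be given by $x_1=x_2=\frac12\big(1-\frac s{S+2}\big)$. It meets the relative interiors of $G^-$ and $G^+$. Along $\ell$, the function $\sigma$ is positive at $s=S+1$ and negative at $s=S+2$. So $0<x_1=x_2\leq\frac12$ on the segment from $G^-$ to $o^*$, and for small $\delta$ this segment meets no barrier. These conditions are open, and a small generic perturbation of $\ell$ gives all of (iv).
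\end{proof}

Next we add a dimension. This moves the shared points to infinity and confines the corridor to a slab. We write points of $\R^4$ as $(w,t)$ with $w\in\R^3$, and denote the $t$-axis by $L$.

\begin{lemma}[Block]\label{lem:block}
There are points and directions in $\R^4$ with heights and with convex hull $\Omega$, a family $\X$ of cells, $O(k)$ barrier hyperplanes, affine functions $E^-,E^+$ and a number $\theta>0$ with the following properties.
\begin{enumerate}
\item[(i)] There are $2k^2$ shared directions, which satisfy $t=0$ and $E^->0>E^+$. There are $O(k)$ private points, which satisfy $0\leq t\leq\theta$ and $E^-\geq0\geq E^+$.
\item[(ii)] The facets $F^\pm=\Omega\cap\{E^\pm=0\}$ are bounded pyramids over quadrilaterals. Their relative interiors meet $L$ and lie in $\{t>0\}$. Both $E^-$ and $E^+$ are negative on $L\cap\{t\leq0\}$.
\item[(iii)] Both $F^-$ and $F^+$ are unions of walls of cells in $\X$. Every other wall of a cell in $\X$ lies in a barrier, lies in the \emph{base} $\{t=0\}$, or is a passage. Any route from $F^-$ to $F^+$ through cells of $\X$ and passages crosses at least $k(k-1)$ passages.
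\item[(iv)] Each barrier meets $L$ in exactly one point. These points are distinct and have $t<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the corridor in homogeneous coordinates $(x_1,x_2,s,\omega)$. Add a fifth coordinate $\zeta$ and the private vector $q=(0,0,0,0,1)$ with height $0$. Extend all linear functions by the value $0$ at $q$. The new cells are the cones $C+\R_+q$ over the old cells $C$. Their walls are the cones over the old walls, and the old cells themselves, which lie in $\{\zeta=0\}$. Put $E^-=s$ and $E^+=s-S\omega$, so that $F^\pm=G^\pm+\R_+q$. It remains to choose new affine coordinates.

Let $o$ be a point of $\ell$ shortly before $G^-$, so that $\sigma(o)>0$ and the segment $[o,o^*]$ still meets no barrier. For a small $\kappa>0$, put
\[
\nu=\sigma+\kappa\zeta,\qquad \tau=o^*+q-\kappa\,\frac{o}{\sigma(o)}.
\]
Then $\nu(\tau)=0$ and $\zeta(\tau)=1$. So every vector with $\nu=1$ can be written uniquely as $o/\sigma(o)+w+t\tau$ with $w\in\{\sigma=\zeta=0\}\cong\R^3$, and here $t=\zeta$. We use $(w,t)$ as coordinates, and we rescale the private vectors, together with their heights, to $\nu=1$. The private vectors of the corridor become points with $t=0$, and $q$ becomes a point with $t=\theta:=1/\kappa$. The shared vectors become directions with $t=0$. Now (i) and (iii) follow from Lemma~\ref{lem:corridor}.

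A linear function $g$ with $g(q)=0$ has at the point $(0,t)\in L$ the value
\begin{equation}\label{eq:line}
(1-\kappa t)\,\frac{g(o)}{\sigma(o)}+t\,g(o^*).
\end{equation}
If $g$ defines a barrier, we may assume that $g(o)>0$ and $g(o^*)>0$. For small $\kappa$, the value \eqref{eq:line} is then increasing in $t$ and positive at $t=0$. Distinct barriers have distinct ratios $g(o^*)/g(o)$, and hence distinct zeros. This is (iv).

For $g=E^\pm$ we have $g(o)<0<g(o^*)$. So \eqref{eq:line} is negative for $t\leq0$ and vanishes at some $t\in(0,\theta)$. The corresponding point of $L$ is a positive combination of $q$ and the point $\ell\cap G^\pm$. This gives (ii).
\end{proof}

We now line up copies of the block along $L$. Fix a point $p_0\in L$ with $t<0$ that lies on no barrier, and consider the truncated cone
\[
\Gamma=\{\,p_0+\rho(p-p_0): p\in F^+,\ \rho\geq1\,\}.
\]
On $\Gamma\setminus F^+$, both $E^-$ and $E^+$ are positive. The five unbounded facets of $\Gamma$ span hyperplanes that meet $L$ only in $p_0$. Let $\HH$ consist of these hyperplanes and the barriers. Choose numbers $\beta>1>2\eta>0$ such that every member of $\HH$ meets $L$ at some $t\in[-\beta,-2\eta]$. For a large number $\mu$, put
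\[
K=\theta+\beta+3,\qquad \Phi(w,t)=(\mu w,\,t+K).
\]
A subscript $b$ denotes the image under $\Phi^b$, as in $\Omega_b$, $F_b^\pm$, $\Gamma_b$ and $E_b^\pm=E^\pm\circ\Phi^{-b}$. The map $\Phi$ only rescales the shared directions, so they are the same for all copies. The \emph{local coordinates} of block $b$ are those in which $\Omega_b$ appears as $\Omega$.

Let $\lambda_b=\sum_{i=1}^b(t-iK+\eta)$. Among $\lambda_0,\dots,\lambda_{k+1}$, the function $\lambda_b$ is the unique largest one for $bK-\eta<t<(b+1)K-\eta$. For a large number $N$, let $f$ be the maximum of the affine functions
\begin{align*}
z_b^0&=N\lambda_b &&(1\leq b\leq k),\\
z_b^+&=N\lambda_b+E_b^+ &&(0\leq b\leq k-1),\\
z_b^-&=N\lambda_b-E_b^- &&(1\leq b\leq k+1).
\end{align*}
For $1\leq b\leq k$, define
\[
D_b=\Gamma_{b-1}\cap\{z_{b-1}^+=z_b^-\},\qquad U_b=\conv(F_{b-1}^+\cup D_b),\qquad W_b=\conv(D_b\cup F_b^-).
\]
As $N\to\infty$, the set $D_b$ tends to the section of $\Gamma_{b-1}$ at $t=bK-\eta$. In the local coordinates of block $b$, the \emph{tube} $U_b$ therefore starts in $\{t\leq-\beta-3\}$, ends near $t=-\eta$, and stays within distance $O(1/\mu)$ of $L$. Here $k$ is fixed. Finally, let $Z$ be the cube with side length $\eta$ centered at $v^*=(0,(k+1)K)$.

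We call the sets $U_b$, $W_b$, $\Omega_b$ for $1\leq b\leq k$, and the cube $Z$, the \emph{pieces}. The \emph{sides} of $U_b$ and $W_b$ are their facets other than $F_{b-1}^+$, $D_b$ and $F_b^-$. Let $\HH_b$ consist of $\Phi^b(\HH)$ and the hyperplanes spanned by the sides of $W_b$. Note that the sides of $U_{b+1}$ also lie in members of $\HH_b$.

\begin{lemma}[Chain]\label{lem:chain}
If $\mu$ is large enough, and $N$ is large enough in terms of $\mu$, then the following hold.
\begin{enumerate}
\item[(i)] Let $V$ consist of the shared directions and of finitely many points of the pieces, including all their vertices. With the heights $f$, every piece is a cell, and its tight vectors are the vectors of $V$ that lie in it. Consecutive pieces of the sequence $U_1,W_1,\Omega_1,U_2,\dots,\Omega_k$ meet in the facets $D_1,F_1^-,F_1^+,D_2,\dots,F_k^-$.
\item[(ii)] Each $H\in\HH_b$ is the zero set of an affine function $g_H$ that is positive on the relative interior of $D_b$, and negative on the part of $U_b$ with local coordinate $t\leq-\beta-1$. For $H\in\Phi^b(\HH)$ it is positive on all of $D_b$.
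\item[(iii)] The family $\HH_b$ splits into $O(k)$ groups of bounded size, such that members of different groups do not meet inside $U_b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We determine which of the functions attain the maximum $f$ at each vertex and direction.
\begin{itemize}
\item At a shared direction all $\lambda_b$ vanish and $E_b^->0>E_b^+$. So exactly the functions $z_b^0$ attain $f$.
\item At a vertex of $\Omega_b$, only functions with index $b$ can attain $f$, because $N$ is large. Among them $z_b^0$ does, and $z_b^\pm$ does exactly if the vertex lies in $F_b^\pm$.
\item For the same reason, only $z_0^+$ attains $f$ at a vertex of $F_0^+$, and only $z_{k+1}^-$ at a vertex of $Z$.
\item At a vertex of $D_b$, only the indices $b-1$ and $b$ matter. There $E_{b-1}^\pm>0$, since the vertex lies in $\Gamma_{b-1}\setminus F_{b-1}^+$. Also $E_b^\pm<0$, since in local coordinates it is close to $(0,-\eta)$. So exactly $z_{b-1}^+$ and $z_b^-$ attain $f$.
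\end{itemize}
Thus $z_{b-1}^+$, $z_b^-$, $z_b^0$ and $z_{k+1}^-$ attain $f$ exactly at the vertices and directions of $U_b$, $W_b$, $\Omega_b$ and $Z$, respectively. Since $f$ is convex, each of these functions $z$ equals $f$ on its own piece. On any other piece, $f-z$ is affine and nonnegative, and it vanishes only on the face spanned by the common vertices and directions. This proves (i).

(ii), (iii) We use the local coordinates of block $b$ and let $\mu\to\infty$. Then $U_b$ shrinks to a segment of $L$, and $D_b$ shrinks to the point $(0,-\eta)$. For $H\in\HH$, statement (ii) follows because $H$ crosses $L$ at some $t\in[-\beta,-2\eta]$. Moreover, $H\cap U_b$ shrinks to this crossing point.

Now let $H$ be spanned by a side of $W_b$. Choose $g_H\geq0$ on $W_b$ with a gradient of unit length. It is positive on the relative interior of $D_b$. The hyperplane $H$ contains a vertex of $D_b$, so $g_H(0,-\eta)\to0$. On the other hand, $W_b$ tends to the pyramid with apex $(0,-\eta)$ over $F^-$. So it contains a ball of fixed radius around a fixed point of $L$ with $t>-\eta$, and $g_H$ is at least that radius at this point. Hence the slope of $g_H$ along $L$ is bounded below by a positive constant. Statement (ii) follows, and $H\cap U_b$ shrinks to $(0,-\eta)$.

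Group the hyperplanes by the limit point of $H\cap U_b$. Each barrier is alone in its group, and five hyperplanes belong to $p_0$. The group of $(0,-\eta)$ has bounded size because $W_b$ has ten vertices.
\end{proof}

Nothing has been used up yet when the walk is in the first tube, so its sides need a different protection. Let $u^*$ be the point $(0,-\beta-\frac32)$ in the local coordinates of block $1$. It lies in the interior of $U_1$.

\begin{lemma}[Trap]\label{lem:trap}
For each side $R$ of $U_1$ there are five hyperplanes that each strictly separate $u^*$ from $R$, and that together bound a simplex $\Delta_R\subset\operatorname{int}Z$ with $v^*$ in its interior.
\end{lemma}

\begin{proof}
The compact convex set $R$ does not meet $L$, so some linear function of $w$ is negative on $R$. Add a small positive multiple of $(k+1)K-t$. This gives an affine function $g$ that is negative on $R$, positive at $u^*$ and zero at $v^*$.

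Choose vectors $\gamma_1,\dots,\gamma_5\in\R^4$ close to the gradient of $g$, any four of them linearly independent. Then $\sum_i c_i\gamma_i=0$ with all $c_i\neq0$. Put
\[
g_i(p)=\gamma_i^\intercal(p-v^*)+\varepsilon\operatorname{sign}(c_i).
\]
For small $\varepsilon>0$, each $g_i$ is negative on $R$ and positive at $u^*$. The inequalities $c_ig_i\geq0$ define a simplex with $v^*$ in its interior, and this simplex shrinks to $v^*$ as $\varepsilon\to0$.
\end{proof}

The tube $U_1$ has five sides, so we obtain at most $25$ \emph{trap hyperplanes}. We can now put the parts together.

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:lower}.} We first treat $n=5$.

\medskip
\emph{Construction of the fan.} Cut each tube $U_b$ by the hyperplanes of $\HH_b$. Cut $U_1$ also by the trap hyperplanes, and cut $Z$ by the trap hyperplanes. Let $V$ consist of
\begin{itemize}
\item the shared directions and the private points of $\Omega_1,\dots,\Omega_k$,
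\item the vertices of the regions into which the tubes and $Z$ have been cut, and
\item the vertices of the sections of $W_1,\dots,W_k$ with the bases of the corresponding blocks.
\end{itemize}
By Lemma~\ref{lem:chain}(iii), each tube contributes $O(k)$ vertices. So $|V|=O(k^2)$. No vector has been added to a block. As vectors of $\R^5$, the elements of $V$ lie in an open halfspace, since $E^-$ is positive on all directions.

With the heights $f$, the pieces are cells by Lemma~\ref{lem:chain}(i). We refine twice with Lemma~\ref{lem:refine}.

For the first refinement, take the heights $\sum_{H\in\HH_b}\max(0,g_H)$ on $U_b$, and the height $0$ at all vectors outside the tubes. On $U_1$ and on $Z$, add the absolute values of the affine functions that define the trap hyperplanes. These heights vanish on every block and are positive on every $D_b$. Therefore the regions of the tubes and of $Z$ become cells, and each $\Omega_b$ remains a cell. In $W_b$, the vectors of height $0$ span the part with local coordinate $t\geq0$. So this part becomes a cell, and the section of $W_b$ with the base becomes a wall.

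For the second refinement, let $h$ denote the heights of Lemma~\ref{lem:block}. For each vector $p$ of the block, give $\Phi^b(p)$ the height $\mu^bh(p)$. On a shared direction $y$ we have $\Phi^b(y)=\mu^by$, so $y$ receives the height $h(y)$ from every copy. All other vectors get height $0$. This subdivides each $\Omega_b$ as in Lemma~\ref{lem:block}.

\medskip
\emph{Construction of the polytope.} Intersect the resulting polyhedron in $\R^5$ with a cube that contains all its vertices in the interior. This keeps all cells and adds at most ten facets.

Let $H_0\subset\R^5$ be the hyperplane $t=-\beta-2$ in the local coordinates of block $1$. The points $u^*$ and $v^*$ lie above $H_0$, and $F_0^+$ lies below it. Take the Minkowski sum of the polytope with a segment orthogonal to $H_0$. This refines the normal fan by $H_0$, so that all of $H_0$ is a union of walls. Each new ray lies in an old two-dimensional cone with a generator strictly below $H_0$. By Lemma~\ref{lem:chain}(ii), only a bounded number of generators lie strictly below $H_0$. So the number of facets is still $O(k^2)$.

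Finally, perturb the right-hand sides to make the polytope simple, and cut off vertices to add any desired number of further facets. Both operations only refine the normal fan. All choices above can be made rational. Call the resulting polytope $P$. Let $v^{(1)}$ and $v^{(2)}$ be the vertices of $P$ whose cells contain a generic point close to $u^*$ and to $v^*$, respectively.

\medskip
\emph{Length of a walk.} Consider an edge walk from $v^{(1)}$ to $v^{(2)}$ without two parallel edges. Represent it by a curve in $\R^5\setminus\{0\}$ between these two generic points. The curve runs through the interiors of the cells of $P$, and for each step it crosses the corresponding wall at a relative interior point. We say that it \emph{uses} the hyperplane of that wall. By \textbf{(*)}, no hyperplane is used twice. Every wall that we constructed is a union of walls of $P$. So whenever the curve meets one of them, it uses the hyperplane of that wall.

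The curve begins and ends above $H_0$. To cross $H_0$ it would have to use it twice, so it never reaches $F_0^+$. Suppose that it first leaves $U_1$ through a side $R$. Then it has used all five trap hyperplanes of $R$ inside $U_1$. Later it must enter $\Delta_R$, which uses one of them again. This is impossible, so the curve leaves $U_1$ through $D_1$.

Now suppose that the curve has run through $U_b$, from its starting point or from $F_{b-1}^+$, and has arrived in the relative interior of $D_b$. By Lemma~\ref{lem:chain}(ii), it has used every hyperplane of $\HH_b$. We follow it through the next three pieces.
\begin{enumerate}
\item It cannot leave $W_b$ through $D_b$ or through a side. So it leaves through the relative interior of $F_b^-$, and on the way it uses the base of block $b$.
\item It is now in the copy of a cell of $\X$. The barriers, the base and the hyperplane of $F_b^-$ have all been used. So it can only cross passages until it reaches $F_b^+$. It does reach $F_b^+$, because it ends outside $\Omega_b$. By Lemma~\ref{lem:block}(iii), this takes at least $k(k-1)$ steps.
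\item If $b<k$, it enters $U_{b+1}$. It cannot leave this tube through $F_b^+$, nor through a side, because the sides lie in members of $\HH_b$. So it arrives in the relative interior of $D_{b+1}$.
\end{enumerate}
By induction the curve traverses all $k$ blocks, and the walk has at least $k^2(k-1)$ steps. Given a large $m$, we can take $k$ to be a suitable constant multiple of $\sqrt m$ and add facets until there are exactly $m$. This proves the theorem for $n=5$.

For $n>5$, take $P\times[0,1]^{n-5}$, where $P$ has $m-2(n-5)$ facets, and the vertices $(v^{(1)},0)$ and $(v^{(2)},0)$. An edge walk without two parallel edges projects to such a walk in $P$. \hfill$\square$

\section{Upper bounds in fixed dimension}\label{sec:upper}

We finish by limiting how far Theorem~\ref{thm:lower} can be improved. We start from a shadow walk and shorten it through facets, in the spirit of Larman \cite{larman} and of Kalai and Kleitman \cite{kk}. The shortcuts follow the same moving objective as the shadow walk, which keeps all edge directions distinct.

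\medskip
\noindent\textit{Proof of Theorem~\ref{thm:upper}.} Choose generic objectives $c_0$ and $c_1$ that are maximized at $v^{(1)}$ and $v^{(2)}$, and put $c_t=(1-t)c_0+tc_1$. Each edge is orthogonal to $c_t$ for at most one $t\in(0,1)$, which we call its \emph{time}. By genericity, two edges with a time have the same time exactly if they are parallel. Call $t\in[0,1]$ \emph{regular} if it is not the time of an edge. For a face $F$ and regular $t$, let $F(t)$ be the unique maximizer of $c_t$ on $F$.

Let $t<t'$ be regular. Call an edge walk in $F$ from $F(t)$ to $F(t')$ \emph{ordered} if its edges have strictly increasing times in $(t,t')$. An ordered walk has no two parallel edges. The maximizers on $F$ trace an ordered walk $u_0,\dots,u_r$ with distinct vertices, where $u_i=F(t_i)$ for regular $t=t_0\leq\dots\leq t_r=t'$. This is the shadow walk, and it proves the first assertion.

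We show by induction on $d=\dim F$ that there is an ordered walk of length $O(m^{\alpha_d})$. For $d\leq3$ the face $F$ has at most $2m$ vertices, and the shadow walk is short enough. Let $d\geq4$, let $M=O(m^{\alpha_{d-1}})$ be the bound for the facets of $F$, and put $\rho=M^{1/\lfloor d/2\rfloor}$. If $u_i$ and $u_l$ with $i<l$ lie in a facet $F'$ of $F$, then they equal $F'(t_i)$ and $F'(t_l)$. So they are joined by a walk of length at most $M$ with increasing times in $(t_i,t_l)$. Replacing the part of the shadow walk between them by this \emph{shortcut} keeps the walk ordered.

We proceed in rounds. A round starts at a vertex $u_i$. Let $j\geq i$ be the largest index such that $u_i,\dots,u_{j-1}$ together lie on at most $\rho$ facets of $F$. These points are vertices of the polyhedron defined by those facets alone. By the Upper Bound Theorem \cite{mcmullen}, we have
\[
j-i=O\big(\rho^{\lfloor d/2\rfloor}\big)=O(M).
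\]
If $j=r+1$, we follow the shadow walk to its end. Otherwise $u_i,\dots,u_j$ lie on more than $\rho$ facets. Let $u_l$ be the last vertex of the shadow walk that lies on one of these facets, say on $F'$. We follow the shadow walk until it first meets $F'$, take a shortcut to $u_l$, and step to $u_{l+1}$ if $l<r$. The round costs $O(M)$ steps, and none of these facets contains a later vertex of the shadow walk.

Hence there are at most $m/\rho+1$ rounds, and the total length is
\[
O\big(m\,M^{1-1/\lfloor d/2\rfloor}+M\big)=O\big(m^{\alpha_d}+m^{\alpha_{d-1}}\big).
\]
The recursion gives $\alpha_{d-1}\leq\alpha_d\leq\lfloor d/2\rfloor$ by induction, so this is $O(m^{\alpha_d})$. \hfill$\square$

\medskip
Three questions remain open. We do not know whether $\CD_{efmbr}$ is linear in dimension four, nor its exact exponent in dimension five. We also do not know whether one of the restrictions \textbf{(r)} and \textbf{(b)} alone can force superlinear walks in fixed dimension. Our trap needs both, because a walk may cross a trap hyperplane for the second time in either direction.

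\begin{thebibliography}{99}
\bibitem{az} N.~Amenta and G.~M.~Ziegler. Deformed products and maximal shadows of polytopes. \emph{Contemp. Math.} 223 (1999), 57--90.
\bibitem{barnette} D.~Barnette. An upper bound for the diameter of a polytope. \emph{Discrete Math.} 10 (1974), 9--13.
\bibitem{black} A.~E.~Black. Exponential lower bounds for many pivot rules for the simplex method. arXiv:2403.04886, 2024.
\bibitem{bx} A.~E.~Black and L.~Xue. Any proof of polynomial Hirsch must be completely incoherent. arXiv:2607.11628, 2026.
\bibitem{bdf} S.~Borgwardt, J.~A.~De~Loera and E.~Finhold. Edges vs circuits: a hierarchy of diameters in polyhedra. arXiv:1409.7638, 2014.
\bibitem{bfh} S.~Borgwardt, E.~Finhold and R.~Hemmecke. On the circuit diameter of dual transportation polyhedra. \emph{SIAM J. Discrete Math.} 29 (2015), 113--121.
\bibitem{drs} J.~A.~De~Loera, J.~Rambau and F.~Santos. \emph{Triangulations: Structures for Algorithms and Applications}. Springer, 2010.
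\bibitem{gs} S.~Gass and T.~Saaty. The computational algorithm for the parametric objective function. \emph{Naval Res. Logist. Quart.} 2 (1955), 39--45.
\bibitem{kk} G.~Kalai and D.~J.~Kleitman. A quasi-polynomial bound for the diameter of graphs of polyhedra. \emph{Bull. Amer. Math. Soc.} 26 (1992), 315--316.
\bibitem{larman} D.~G.~Larman. Paths on polytopes. \emph{Proc. London Math. Soc.} 20 (1970), 161--178.
\bibitem{mcmullen} P.~McMullen. The maximum numbers of faces of a convex polytope. \emph{Mathematika} 17 (1970), 179--184.
\bibitem{natura} B.~Natura. Circuit diameter of polyhedra is strongly polynomial. arXiv:2602.06958, 2026.
\bibitem{openai} OpenAI. Superpolynomial graph diameter of simple polytopes. Preprint, November 2026.
\bibitem{santos} F.~Santos. A counterexample to the Hirsch conjecture. \emph{Ann. of Math.} 176 (2012), 383--412.
\end{thebibliography}

\end{document}
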